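\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}_{\D}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Pointwise Replicable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
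\maketitle

\begin{abstract}
Pointwise replicability, defined by Hopkins, Impagliazzo, and Ye, requires two runs of a learner with independent samples and a common random string to agree, with high probability, at any fixed point. Their main theorem makes any PAC learner on a countable domain $\rho$-pointwise replicable through a randomized vote among $O(\rho^{-2})$ runs. The vote alone can be inaccurate, and the known proofs add a correction whose own stability must then be established.

We apply the correction to each voter \emph{before} the vote, where it need not be stable at all. What remains is a one-page argument from the Chernoff and Hoeffding bounds. It proves the agnostic and realizable parts of the theorem together, including the bounds on samples, oracle calls, and running time.
\end{abstract}

\section{Introduction}

An algorithm is \emph{replicable} if repeating it on new data is unlikely to change its answer. In the formulation of \cite{ILPS22}, the two runs share a random string $r$ and must satisfy
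\[
\forall \D:\quad \Pr_{S,S'\sim\D^m,\,r}\big[\A(S;r)\neq\A(S';r)\big]\le\rho .
\]
Even thresholds on the line cannot be learned under this requirement \cite{BGH23}. Hopkins, Impagliazzo, and Ye \cite{HIY25} therefore proposed asking for agreement on one prediction at a time.

\begin{definition}[Pointwise Replicability \cite{HIY25}]
A learner $\A$ on domain $\X$ is $\rho$-pointwise replicable if, for each distribution $\D$ and each $x\in\X$,
\[
\Pr_{S,S'\sim\D^m,\,r}\big[\A(S;r)(x)\neq\A(S';r)(x)\big]<\rho .
\]
\end{definition}

They showed that every learner on a countable domain can be converted into one with this property. Their proof develops replicable algorithms for finding and labeling the points of large mass. Zhang \cite{Zha26} has since given other constructions and determined the optimal agnostic sample complexity. The purpose of this paper is to give a simpler proof of the conversion.

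\subsection{Our Contributions}

We work with binary classification. An $(\alpha,\beta)$-learner for a class $\Hc$ comes within $\alpha$ of the best error in $\Hc$, except with probability less than $\beta$ (see Section~\ref{sec:prelims}). The notation $\tilde O$ hides logarithmic factors.

\begin{theorem}[Informal Theorem~\ref{thm:main}]\label{thm:informal}
Suppose $\A$ is an $(\alpha,\beta)$-learner on a countable domain when given $m(\alpha,\beta)$ samples. Then there is a $\rho$-pointwise replicable $(\alpha,\beta)$-learner using
\[
\frac{m(\alpha/3,\rho^2\beta/3)}{\rho^2}+\tilde O\!\left(\frac{\log^2(1/\beta)}{\rho^2\alpha^2}\right)
\]
samples. It calls $\A$ at most $\rho^{-2}$ times and otherwise takes time linear in its sample size. This holds in both the agnostic and the realizable setting.
\end{theorem}

This contains the main theorem of \cite{HIY25} (Theorem~1.4, formally Theorem~3.1). The bound above is their realizable bound, and their agnostic bound has two further terms, $\rho^{-2}\alpha^{-4}$ and $\alpha^{-4}\log^2(1/\min(\beta,\rho))$. The constant factors inside $m$ are implicit in their statement: their proof obtains a $(3\alpha,4\beta)$-learner and then rescales.

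That the $\alpha^{-4}$ terms are unnecessary was first shown by Zhang \cite{Zha26}. Our contribution is the proof. The shortest earlier route we know is Zhang's soft-shift construction, and Table~\ref{tab:proofs} compares the ingredients. We need no stability analysis beyond that of the vote, no special rounding inequality, and no estimate of the distribution beyond a binomial tail bound at one point.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|p{4.2cm}|p{6.2cm}|}
\hline
 & \textbf{Must be shown stable} & \textbf{Tools for accuracy}\\
\hline
Heavy hitters \cite{HIY25} & The vote, the set of heavy hitters, and their labels & Heavy-hitter algorithm, replicable coin tester of \cite{AAC25}, Hoeffding\\
\hline
Soft shift \cite{Zha26} & The vote and a label histogram & Clipped-shift inequality, its countable product form, histogram estimate\\
\hline
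This paper & The vote & Chernoff, Hoeffding\\
\hline
\end{tabular}
\caption{Ingredients of three proofs. The second row follows the account in \cite[Section~6.4]{Zha26}.}
\label{tab:proofs}
\end{table}

We also record two short supplements, neither of which is used in the main proof. In the realizable setting, the additive term can be lowered to $O(\rho^{-2}\alpha^{-1}\log(1/\beta))$ (Proposition~\ref{prop:realizable}). An averaging argument of \cite{HIY25} gives approximately replicable learners as well (Corollary~\ref{cor:approx}).

\subsection{Technical Overview}

\paragraph{A First Attempt: Voting.}
We start as \cite{HIY25} do. Train $T\approx\rho^{-2}$ hypotheses, the \emph{voters}, on disjoint samples. Label $x$ positive if the fraction of positive votes exceeds a shared uniform threshold $r(x)$. This fraction has standard deviation $O(\rho)$, so the vote is pointwise replicable. Its expected error is the average error of the voters.

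The error need not be concentrated, however. In an example recorded in \cite{HIY25}, there are two equally likely points and each voter is wrong on a random one of them. Every voter has error $1/2$, but the vote has error $1$ with probability about $1/4$.

\paragraph{Repairing the Voters.}
The replicability of the vote does not depend on how the voters were trained. We may therefore let each voter draw some extra examples of its own and overwrite its prediction wherever they clearly favor one label. This is an ordinary significance test with a fixed cutoff. At a borderline point the test will fire for some voters and not for others, and the vote absorbs this like any other disagreement.

\paragraph{The Final Algorithm.}
The test estimates the \emph{signal}
\[
s(x)=\sqrt{\D(x,1)}-\sqrt{\D(x,-1)}
\]
to within $\eps$, using $\tilde O(\eps^{-2})$ examples. Where the estimates succeed, overwriting never hurts a voter, and the vote is unanimous if $|s(x)|>2\eps$. If $|s(x)|\le2\eps$, the label of $x$ affects the error by only $O(\eps\sqrt{\D(x)})$. The squares of these effects sum to $O(\eps^2)$, so Hoeffding's inequality finishes the proof with $\eps\approx\alpha$.

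\subsection{Conclusion and Open Questions}

Once each voter has been repaired, the plain randomized vote is both replicable and accurate. Our agnostic bound exceeds the optimal rate of \cite{Zha26} by logarithmic factors, and we do not know whether that rate has an equally short proof. It would also be interesting to simplify the refined bound for approximate replicability in \cite[Theorem~4.3]{HIY25}. That theorem, like the lower bounds and the results on semi-replicability in the same paper, is a separate result that we do not reprove.

\subsection{Further Related Work}

\paragraph{Replicable Prediction.}
The vote and its variance analysis (Lemma~\ref{lem:vote}) come from \cite{HIY25}, building on the random thresholds of \cite{ILPS22}. Zhang \cite{Zha26} proves that the optimal agnostic sample complexity in VC dimension $d$ is $\Theta(\alpha^{-2}(d\rho^{-2}+\log(1/\beta)))$, by a considerably more involved construction. Section~6 of that paper describes two simpler ones, which are the closest to ours. The \emph{soft shift} moves the average vote toward an empirical label histogram, then clips and rounds it (Lemma~S7.1 through Theorem~S7.4 there). \emph{Gate-and-round} overrules the vote when a normalized label count crosses a shared threshold. That gate is much like our test, but it acts outside the vote and so requires a stability proof. What is new here is moving the test inside each voter.

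\paragraph{Derandomizing Predictors.}
Our accuracy argument follows an idea of Larsen, Montasser, and Zhivotovskiy \cite{LMZ24} from multi-distribution learning. They fix the labels of heavily biased points and apply Hoeffding's inequality to an independent rounding of the rest. Up to constants, their heavily biased points are our points of large signal. Noarov and Roth \cite{NR26} use confidence intervals for a related purpose in multicalibration.

\paragraph{Private Prediction.}
The principle that a stable aggregator permits arbitrary computation within each block of data underlies sample-and-aggregate in differential privacy \cite{NRS07}. Dwork and Feldman \cite{DF18} apply it to private prediction.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Statistical Learning.}
The domain $\X$ is countable. For a distribution $\D$ on $\X\times\{\pm1\}$, we write $\D(x,y)$ for the mass of $(x,y)$, and $\D(x)$ and $\D(F)$ for the marginal masses of a point and a set. The error of $f:\X\to\{\pm1\}$ is
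\[
\err(f)=\sum_{x\in\X}\D(x,-f(x)),
\]
and $\opt=\inf_{f\in\Hc}\err(f)$.

\begin{definition}[PAC Learning]
An algorithm is an agnostic $(\alpha,\beta)$-learner for $\Hc$ if, on i.i.d.\ samples from any $\D$, its output $f$ satisfies $\Pr[\err(f)>\opt+\alpha]<\beta$. It is a realizable $(\alpha,\beta)$-learner if this holds whenever the labels are given by a member of $\Hc$.
\end{definition}

A learner returns some hypothesis, not necessarily in $\Hc$, on every input. Replicability is required for all distributions, even in the realizable setting. Arithmetic and dictionary operations have unit cost. As in \cite{HIY25}, the shared string holds an independent uniform number for each $x\in\X$, which is read only when $x$ is queried.

\paragraph{Concentration.}
We use two classical inequalities. Appendix~\ref{app:omitted} proves the first and gives the limiting step that extends the second from finite to countable sums.

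\begin{lemma}[Chernoff Bound, Square-Root Form \cite{Oka58}]\label{lem:chernoff}
If $N\sim\mathrm{Binom}(n,q)$ and $u>0$, then
\[
\Pr\Big[\big|\sqrt{N/n}-\sqrt q\big|>u\Big]\le 2e^{-nu^2}.
\]
\end{lemma}

\begin{lemma}[Hoeffding's Inequality \cite{Hoe63}]\label{lem:hoeffding}
Let $Z=\sum_i Z_i$ be a countable sum of independent random variables with $\sum_i\sup|Z_i|<\infty$. Suppose $Z_i$ lies in an interval of length $c_i$, and $\sum_i c_i^2\le v$ for some $v>0$. Then $\Pr[Z>\E Z+a]\le e^{-2a^2/v}$ for all $a>0$.
\end{lemma}

\section{Replicable Prediction}

We now state and prove the main theorem. Running it with $\alpha/3$ and $\beta/3$ gives Theorem~\ref{thm:informal}.

\begin{theorem}[Formal Theorem~\ref{thm:informal}]\label{thm:main}
Let $\alpha,\beta,\rho\in(0,1)$, and let $\A$ be an agnostic (respectively, realizable) $(\alpha,\rho^2\beta)$-learner on a countable domain that uses $m$ samples. Then Algorithm~\ref{alg:main} is a $\rho$-pointwise replicable agnostic (respectively, realizable) $(3\alpha,3\beta)$-learner that uses at most
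\[
\frac1{\rho^2}\left(m+\left\lceil\frac{16}{\alpha^2}\,\ln\frac1\beta\,\ln\frac{4}{\alpha\beta\rho^2}\right\rceil\right)
\]
samples. It calls $\A$ at most $\rho^{-2}$ times and otherwise takes time linear in its sample size.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{RepairThenVote}$(\A,\alpha,\beta,\rho)$}\label{alg:main}
\KwIn{A learner $\A$ using $m$ samples, and sample access to $\D$.}
Set $T=\lfloor\rho^{-2}\rfloor$, $\ \eps=\alpha/\big(2\sqrt{\ln(1/\beta)}\big)$, and $n=\lceil4\eps^{-2}\ln(4T/(\alpha\beta))\rceil$.\;
\For{$t=1,\dots,T$}{
Run $\A$ with fresh coins on $m$ fresh examples to obtain $g_t$.\;
Let $\D_t$ be the empirical distribution of $n$ fresh examples.\;
\emph{Repair:} with $s_t(x)=\sqrt{\D_t(x,1)}-\sqrt{\D_t(x,-1)}$, define
$h_t(x)=\begin{cases}\sign s_t(x)&\text{if }|s_t(x)|>\eps,\\ g_t(x)&\text{otherwise.}\end{cases}$\;
}
Let $p(x)$ be the fraction of $t$ with $h_t(x)=1$. Let the shared thresholds $r(x)$, $x\in\X$, be independent and uniform in $[0,1)$.\;
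\emph{Vote:} \Return $h$, where $h(x)=1$ if $r(x)<p(x)$ and $h(x)=-1$ otherwise.\;
\end{algorithm}

We begin with replicability, which makes no use of the repair rule.

\begin{lemma}\label{lem:vote}
If the $T=\lfloor\rho^{-2}\rfloor$ voters $h_t$ are computed, by any rule, from disjoint blocks of the sample and without reading the thresholds, then the vote $h$ is $\rho$-pointwise replicable.
\end{lemma}

\begin{proof}
Fix $x$ and any coins the voters use. The votes $h_t(x)$ are independent, so $\Var p(x)\le1/(4T)$. A second run produces an independent copy $p'(x)$, and the runs disagree when $r(x)$ falls between the two values. This has probability
\[
\E|p(x)-p'(x)|\le\sqrt{2\Var p(x)}\le\frac1{\sqrt{2T}}<\rho,
\]
since $\lfloor u\rfloor>u/2$ for $u\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replicability is Lemma~\ref{lem:vote}.

\medskip\noindent\textbf{Accuracy.}
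Fix a distribution $\D$ to which the guarantee of $\A$ applies. Let $s(x)=\sqrt{\D(x,1)}-\sqrt{\D(x,-1)}$, and let
\[
G=\{x:\ |s_t(x)-s(x)|\le\eps\text{ for all }t\}.
\]
For each fixed $x$, Lemma~\ref{lem:chernoff} with $u=\eps/2$, applied to the $2T$ frequencies $\D_t(x,\pm1)$, gives
\[
\Pr[x\notin G]\le4Te^{-n\eps^2/4}\le\alpha\beta .
\]
Hence $\E[\D(\X\setminus G)]\le\alpha\beta$, and by Markov's inequality $\D(\X\setminus G)\le\alpha$ except with probability at most $\beta$. Also, $\err(g_t)\le\opt+\alpha$ for all $t$, except with probability less than $T\rho^2\beta\le\beta$. Fix samples and coins for which both conclusions hold. Only the thresholds remain random, and
\[
\err(h)\le\alpha+Z,\qquad\text{where }Z=\sum_{x\in G}\D(x,-h(x))
\]
is a sum of independent terms. We bound its mean and the ranges of its terms.

\emph{The mean.} If $x\in G$ and $|s_t(x)|>\eps$, then $s_t(x)$ has the sign of $s(x)$, which is the more likely label of $x$. So the repair increases no voter's error at any point of $G$, and
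\[
\E Z=\frac1T\sum_{t=1}^T\sum_{x\in G}\D(x,-h_t(x))\le\frac1T\sum_{t=1}^T\err(g_t)\le\opt+\alpha .
\]

\emph{The ranges.} Let $x\in G$. If $|s(x)|>2\eps$, then $|s_t(x)|>\eps$ for all $t$. Every voter then says $\sign s(x)$, and the term for $x$ is constant. Otherwise its two possible values differ by
\[
|\D(x,1)-\D(x,-1)|=|s(x)|\left(\sqrt{\D(x,1)}+\sqrt{\D(x,-1)}\right)\le2\eps\sqrt{2\D(x)} .
\]
The squared ranges therefore sum to at most $8\eps^2$.

By Lemma~\ref{lem:hoeffding}, $\Pr[Z>\opt+2\alpha]\le e^{-\alpha^2/(4\eps^2)}=\beta$. Adding the three failure probabilities gives $\Pr[\err(h)>\opt+3\alpha]<3\beta$.

\medskip\noindent\textbf{Sample complexity and running time.}
The algorithm draws $T(m+n)$ examples and calls $\A$ exactly $T\le\rho^{-2}$ times. Its only other work is to count the examples that define each $\D_t$, which takes $O(Tn)$ operations. These counts, the $g_t$, and the shared string represent $h$. A prediction costs one evaluation of each $g_t$ and $O(T)$ further operations.
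\end{proof}

\subsection{Improved Realizable Learning}

Theorem~\ref{thm:main} already gives the realizable bound of \cite{HIY25}. Since Lemma~\ref{lem:vote} permits any repair rule, we can do better when labels are noiseless by having each voter memorize its extra examples.

\begin{proposition}\label{prop:realizable}
Let $\alpha,\beta,\rho\in(0,1)$, and let $\A$ be a realizable $(\alpha,\rho^2\beta)$-learner on a countable domain that uses $m$ samples. There is a $\rho$-pointwise replicable realizable $(2\alpha,2\beta)$-learner that uses at most $\rho^{-2}(m+\lceil\alpha^{-1}\ln(1/\beta)\rceil)$ samples.
\end{proposition}

\begin{proof}
Run Algorithm~\ref{alg:main} with $n=\lceil\alpha^{-1}\ln(1/\beta)\rceil$ and the following repair. If $x$ occurs among the $n$ extra examples of voter $t$, then $h_t(x)$ is the label of its first occurrence. Otherwise $h_t(x)=g_t(x)$. Lemma~\ref{lem:vote} gives replicability for all distributions.

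Let $\D$ be realizable. Except with probability less than $\beta$, every $g_t$ has error at most $\alpha$. Fix such $g_t$, and let $w(x)$ be the fraction of them that are wrong at $x$, so that $\sum_x\D(x)w(x)\le\alpha$. The vote $h$ has the same law as $x\mapsto h_{\tau(x)}(x)$, where the $\tau(x)$ are independent and uniform in $\{1,\dots,T\}$. This function is wrong at $x$ only if $g_{\tau(x)}$ is wrong there and the extra examples of voter $\tau(x)$ miss $x$. Given $\tau$, the second condition holds throughout a finite set $F$ with probability $\prod_t(1-\D(F\cap\tau^{-1}(t)))^n\le e^{-n\D(F)}$. Thus
\[
\Pr[h\text{ is wrong on all of }F]\le\prod_{x\in F}w(x)e^{-n\D(x)} .
\]
Expanding the first product below into nonnegative terms indexed by finite sets $F$, we get
\[
\E\, e^{n\,\err(h)}=\E\prod_x\Big(1+(e^{n\D(x)}-1)\mathbf 1[h\text{ is wrong at }x]\Big)
\le\prod_x\Big(1+(1-e^{-n\D(x)})w(x)\Big)\le e^{n\alpha}.
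\]
Markov's inequality gives $\Pr[\err(h)>2\alpha]\le e^{-n\alpha}\le\beta$.
\end{proof}

A class of VC dimension $d$ has a realizable $(\alpha,\beta)$-learner using $O((d+\log(1/\beta))/\alpha)$ samples \cite{Han16}. With this learner, Proposition~\ref{prop:realizable} uses $O\big((d+\log(1/(\rho\beta)))/(\rho^2\alpha)\big)$ samples, a logarithmic improvement on \cite[Section~6.3]{Zha26}.

\section{Approximate Replicability}

A learner is $(\rho,\gamma)$-\emph{approximately replicable} \cite{HIY25} if, for every $\D$, the outputs of two runs disagree on mass greater than $\gamma$ with probability less than $\rho$. The argument of \cite[Proposition~4.1]{HIY25} carries our theorem over to this notion.

\begin{corollary}\label{cor:approx}
For $\gamma\in(0,1)$, the learner of Theorem~\ref{thm:main} with $\rho\gamma$ in place of $\rho$ is $(\rho,\gamma)$-approximately replicable.
\end{corollary}

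\begin{proof}
The expected mass of disagreement between two outputs is $\sum_x\D(x)\Pr[h(x)\ne h'(x)]<\rho\gamma$. Apply Markov's inequality.
\end{proof}

A class of VC dimension $d\ge1$ has an agnostic $(\alpha,\beta)$-learner using $O((d+\log(1/\beta))/\alpha^2)$ samples \cite[Theorem~6.8]{SB14}. On a countable domain and for constant $\rho$ and $\gamma$, both pointwise and approximate replicability are therefore achieved with $\tilde O(d/\alpha^2)$ samples.

\appendix
\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
The case $q=0$ is trivial. Otherwise let $b>0$ and $z=b/\sqrt q$. We have $\E z^N=(1+q(z-1))^n\le e^{nq(z-1)}$ and $\ln z\ge1-1/z$, so Markov's inequality gives
\[
\Pr\big[z^N\ge z^{nb^2}\big]\le\exp\big(nq(z-1)-nb^2(1-1/z)\big)=e^{-n(b-\sqrt q)^2}.
\]
Taking $b=\sqrt q+u$, so that $z>1$, bounds the upper tail. Taking $b=\sqrt q-u$, so that $z<1$, bounds the lower tail when $u<\sqrt q$. When $u\ge\sqrt q$, the lower tail is empty.
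\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
For finite sums this is \cite[Theorem~2]{Hoe63}. In general, the centered partial sums $Y_k=\sum_{i\le k}(Z_i-\E Z_i)$ converge to $Z-\E Z$ for every outcome. By Fatou's lemma,
\[
\Pr[Z-\E Z>a]\le\liminf_{k\to\infty}\Pr[Y_k>a]\le e^{-2a^2/v}.\qedhere
\]
\end{proof}

\end{document}
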